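# The Quasipolynomial Price of One-Way Broadcast for Sampling Convex Constraint Sets over Networks

Claude

*Autonomous unpublished manuscript*

Broadcast algorithms for constrained optimization replace the two-way exchanges of gossip by one-way messages, and their guarantees depend on the conditioning of the constraints. We determine what one-way communication costs in a setting where no dependence on conditioning is allowed. There are $n\ge d+2$ agents, each storing one vector, who must draw independent samples from a common convex set or log-concave law in $\mathbb R^d$. We prove that a broadcast update with a random mixing parameter relaxes within $n^{O(\log 2r)}/p$ messages on every time-varying network that is strongly connected at each time. Here links work with probability at least $p$, and every agent has $d+1$ others within $r\le d+1$ hops. The logarithm in the exponent is necessary. Consider one-vector rules that preserve the target law and make boundedly many membership queries per message, with $n$ and $1/p$ polynomial in $d$. The best worst-case time for broadcast is $d^{\Theta(\log d)}$ on rings and grids and $d^{\Theta(\log\log d)}$ on bounded-degree expanders, whereas two-way gossip is polynomial on every connected undirected network. The upper bounds also yield an optimization method for a shared objective with nearly logarithmic dependence on the regularity constant, and a random projection method for generic private linear equations whose rate does not depend on it.

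## 1. Introduction

Estimation, learning, and resource allocation over networks lead to convex problems whose feasible set is an intersection of many simple components. Projected consensus [1] and random projection [2] handle such sets one component at a time. Their asynchronous versions communicate either by gossip, where two neighbors exchange vectors [3, 4], or by broadcast, where an agent transmits and expects no reply [5, 6].

Zhu et al. [7] combined random projection with broadcast over failing links. Their motivation is an inference from consensus: broadcast avoids two-way exchanges there, so it should do as well for constrained problems. Their error bounds grow with a regularity constant $c$, which is large when the components meet at small angles. This raises two questions. Can the broadcast step itself remove the dependence on conditioning? If so, is anything lost by giving up the reply?

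We study these questions through sampling, which yields optimization by annealing [8]. The mixing step of [7], with a random parameter and an acceptance test, is the affine invariant stretch move of Goodman and Weare [9, 10]. Earlier analyses of such ensemble methods include qualitative convergence [11], Gaussian scaling limits [12], and geometric ergodicity of an ensemble Langevin diffusion for smooth potentials that are strongly convex outside a ball [13]. In these works each particle has access to all, or half, of the others. Our subject is a sparse network, where an agent sees only a few of the $d$ directions in which it must move. The contributions are as follows.

- (i) We bound the relaxation time by $n^{O(\log 2r)}/p$, uniformly over log-concave targets and over time-varying strongly connected networks with $n\ge d+2$. On undirected networks the bound becomes polynomial if the target is Gaussian or if neighbors may exchange vectors.
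- (ii) We prove a lower bound for all one-vector broadcast rules that preserve the target and use boundedly many queries per message. For $n$ and $1/p$ polynomial in $d$, it matches (i) up to a constant in the exponent on rings, grids, and expanders. It separates broadcast from gossip superpolynomially.
- (iii) We derive error bounds for constrained optimization with a shared objective and for private linear equations with random coefficients. The rates of consensus-based solvers [14, 15] depend on the coefficient matrix, and ours does not.

Several ideas have antecedents. The use of dyadic scales in an isoperimetric argument is related to the analysis of coordinate hit-and-run in [16]. A time scale that is multiplied by a fixed factor whenever distance doubles is familiar from the East model [17]. The bisection in our lower bound resembles the extension argument for rough paths [18], and the rigidity step is in the spirit of the Darmois–Skitovich theorem. Pairwise row operations were used to improve conditioning, without a network, in [19, 20].

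Section 2 gives the model and Section 3 the results. Sections 4, 5, and 6 prove the convergence rates, the lower bounds, and the error bounds. Section 7 concludes.

*Notation.* A configuration $X\in\mathbb R^{n\times d}$ has rows $\mathbf x_i^\top$. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices, and that of $L^2(\mu)$ for functions. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le n^Cb$.

## 2. Algorithm Description and Assumptions

At tick $t$ the network is a directed graph $\mathcal G(t)$ without loops. An edge $(i,j)$ means that $i$ can hear $j$. Let $\operatorname{dist}(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $\mathcal N_i(\rho)=\{j:\operatorname{dist}(i,j)\le\rho\}$.

The agents share a potential $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and aim at the law

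$$\mu(dX)\propto\exp\Big(-\sum_{i=1}^nV(\mathbf x_i)\Big)\,dX. \tag{1}$$

If $V$ is zero on a convex body and infinite outside it, then $\mu$ describes $n$ independent uniform feasible points.

### 2.1. Algorithm Description

At tick $t$ an agent $j=I_t$ broadcasts its vector, and a random set $J_t$ of agents receives it. Each $i\in J_t$ independently draws $\beta$ so that $1-\beta$ has density $g(z)=(2z)^{-1/2}$ on $[1/2,2]$, and forms

$$\mathbf z_i=\beta\,\mathbf x_j(t-1)+(1-\beta)\,\mathbf x_i(t-1). \tag{2}$$

It then sets

$$\mathbf x_i(t)=\mathbf z_i\quad\text{with probability}\quad\min\big\{1,(1-\beta)^{d-1}e^{V(\mathbf x_i(t-1))-V(\mathbf z_i)}\big\}. \tag{3}$$

All other vectors are unchanged. For a convex body, this takes one membership query.

For comparison we define a *gossip variant* on undirected graphs. At each tick, independently of the past, a uniform agent $j$ contacts a uniform neighbor $i$, and the link works with probability at least $p$. If it works, then with probability $1/2$ agent $i$ applies (2)–(3), with probability $1/4$ the two exchange their vectors, and otherwise nothing happens.

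The lower bound covers a much larger class. In a *one-vector broadcast rule*, the sender $j$ keeps its vector. Each receiver $i$ replaces $\mathbf x_i$ by a measurable function of $t,i,j,\mathbf x_i,\mathbf x_j$, fresh randomness, and $q$ bits of information about the target, such as answers to membership queries. The function and the finite number $q$ may depend on $d$ and the network, but not on the target. The rule is *exact* if, for every convex body, $X(0)\sim\mu$ implies $X(t)\sim\mu$ for all $t$. Algorithm (2)–(3) is exact with $q=1$.

### 2.2. Assumptions

**Assumption 1.** There are $n\ge d+2$ agents. The graphs $\mathcal G(t)$ are deterministic and strongly connected. The pairs $(I_t,J_t)$ are independent of each other, of $X(0)$, and of the agents' randomness. The sender $I_t$ is uniform, only agents that can hear it belong to $J_t$, and $\mathbb P(i\in J_t\mid I_t=j)\ge p>0$ for every edge $(i,j)$.

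Link failures may be asymmetric, and correlated within one tick. We let $r$ be the least integer such that $|\mathcal N_i(r)|\ge d+2$ for every $i$ in every $\mathcal G(t)$. It is at most $d+1$, and at most the largest diameter.

**Assumption 2.** The function $V$ is convex and lower semicontinuous, and $0<\int e^{-V}<\infty$.

The condition $n\ge d+2$ cannot be relaxed for (2)–(3). With $d+1$ agents the orientation of their simplex is invariant, and with fewer their affine hull is invariant.

## 3. Main Results

Let $h_t$ be the density of $X(t)$ with respect to $\mu$. The *relaxation time* $t_{\rm rel}$ is the least $t$ such that $\|h_t-1\|\le\frac12\|h_0-1\|$ for every initial density $h_0\in L^2(\mu)$. The first result bounds it with no reference to the shape of the target.

**Theorem 3.** *Under Assumptions 1 and 2, one has $\|h_t-1\|\le(1-\gamma)^t\|h_0-1\|$ in each of the following cases:*

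*(a) for algorithm (2)–(3), with $\gamma=p\,n^{-C\log_2(2r)}$;*

*(b) for the gossip variant on undirected graphs, with $\gamma=p\,n^{-C}$;*

*(c) for algorithm (2)–(3) on undirected graphs when $e^{-V}$ is Gaussian, with $\gamma=p\,n^{-C}$.*

The second result shows that the exponent in (a) has to grow. A *line move* puts the receiver on the line through its old vector and that of the sender.

**Theorem 4.** *Fix a strongly connected network with $d+2\le n\le d^{\ln d}$, and an integer $\rho\ge1$ such that $|\mathcal N_i(\rho)|\le d^{1/5}$ for all $i$. Put*

$$T=\big\lfloor d^{(\log_2\rho)/12-1}\big\rfloor. \tag{4}$$

*(a) Let the entries of $X$ under $\mu$ be independent copies of a fixed non-Gaussian log-concave random variable with mean $0$ and variance $1$. Consider any broadcast process, possibly history dependent, that makes only line moves and has $X(t)\sim\mu$ for all $t$. If $d$ is large enough in terms of that variable, then with probability at least $1-1/d$,*

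$$\max_{t\le T}\max_i\|\mathbf x_i(t)-\mathbf x_i(0)\|_\infty\le d^{-1/12}. \tag{5}$$

*Moreover, $t_{\rm rel}>T$.*

*(b) If $d$ exceeds an absolute constant, then every exact one-vector broadcast rule has $t_{\rm rel}>T$ on some parallelepiped.*

**Corollary 5.** *Consider static connected undirected networks under Assumption 1, with $d\to\infty$ and with $n$ and $1/p$ bounded by a fixed power of $d$. Let $t^*$ be the infimum, over exact one-vector broadcast rules, of the supremum of $t_{\rm rel}$ over convex bodies. Then:*

- *$t^*=d^{\Theta(\log d)}$ on rings and square grids;*
- *$t^*=d^{\Theta(\log\log d)}$ for bounded degree and diameter $O(\log n)$;*
- *$t^*$ is superpolynomial whenever the maximum degree is $d^{o(1)}$.*

*In all these cases the gossip variant has $t_{\rm rel}=d^{O(1)}$.*

*Proof.* Apply Theorems 3 and 4. On rings and grids $|\mathcal N_i(\rho)|\le(2\rho+1)^2$, and for maximum degree $D$ one has $|\mathcal N_i(\rho)|\le(D+1)^\rho$. ∎

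For targets with independent coordinates of a fixed log-concave law, Theorems 3(c) and 4(a) also show, in the same regime, that (2)–(3) is polynomial on the ring exactly when that law is Gaussian.

The last result returns to optimization and random projection.

**Theorem 6.** *Let Assumption 1 hold.*

*(a) Let $\mathcal X=\bigcap_k\mathcal X^k\ne\emptyset$ be a finite intersection of closed convex sets, contained in a ball $\mathbb B$ of radius $R_0$. On $\mathbb B$, let $\phi$ be convex and $L$-Lipschitz, and let $\operatorname{dist}^2(\mathbf x,\mathcal X)\le c\max_k\operatorname{dist}^2(\mathbf x,\mathcal X^k)$ with $c\ge1$. Suppose that every agent can evaluate*

$$\Phi=\phi+2L\sqrt c\,\max_k\operatorname{dist}(\cdot,\mathcal X^k)$$

*and that the agents change phases together. Given $\varepsilon_0>0$ and $\delta_0\in(0,1)$, put $\theta_k=(3/2)^k/(6L\sqrt cR_0)$, and let $K\ge0$ be least with $\theta_K\ge(2/\varepsilon_0)\ln(2^{d+1}n/\delta_0)$. Start from independent uniform points of $\mathbb B$. For $k=0,\dots,K$, run (2)–(3) with $V=\theta_k\Phi$ on $\mathbb B$ and $V=\infty$ elsewhere for*

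$$\big\lceil\gamma^{-1}\big(nd+\ln(2(K+1)/\delta_0)\big)\big\rceil$$

*ticks, where $\gamma$ is from Theorem 3(a). With probability at least $1-\delta_0$, all final vectors satisfy $\phi(\mathbf x_i)\le\min_{\mathcal X}\phi+\varepsilon_0$ and $\operatorname{dist}(\mathbf x_i,\mathcal X)\le\varepsilon_0/L$.*

*(b) Fix $\mathbf x^*$, and let agent $i$ know only one equation $\mathbf a_i^\top\mathbf x^*=b_i$. Suppose that $(\mathbf a_1,\dots,\mathbf a_n)$ has a density $h_0\in L^2(\mu)$, where $\mu$ is standard Gaussian. In exact arithmetic, run (2)–(3) on the $\mathbf a_i$ with $V(\mathbf a)=\|\mathbf a\|^2/2$, applying each accepted combination to the $b_i$ as well. Let $\mathbf y_i(t)$ be the projection of $\mathbf y_i(t-1)$ onto the current hyperplane of agent $i$, with $\mathbf y_i(-1)=0$. Then*

$$\mathbb E\|\mathbf y_i(t)-\mathbf x^*\|^2\le\sqrt d\,\|h_0\|\,e^{-\gamma t/(6d)}\|\mathbf x^*\|^2, \tag{6}$$

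*where $\gamma=pn^{-C}$ on undirected graphs and $\gamma=pn^{-C\log_2(2r)}$ in general.*

In (a), the number of phases grows only logarithmically with $c/\varepsilon_0$. In (b), the rows may be arbitrary points of the unit ball, perturbed independently and uniformly within radius $\lambda\le1$. Then $\ln\|h_0\|=O(nd\ln(2d/\lambda))$, so even exponentially ill-conditioned systems of this kind are solved in polynomial time on undirected networks.

## 4. Analysis of Convergence Results

We first reduce Theorem 3 to an isoperimetric inequality. For $e=(i,j)$, let $P_e$ be the Markov operator of one update of $i$ with sender $j$. Let $\mathcal P$ consist of the $P_e$ for the edges of $\mathcal G(t)$. For gossip, it also contains the operators that exchange the ends of an edge with probability $1/2$. Write $\mathcal E_P(F)=\langle F,(I-P)F\rangle$, and let $\mathcal T_t$ be the operator of tick $t$.

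**Lemma 7.** *The operator $\mathcal T_t$ is self-adjoint on $L^2(\mu)$. If*

$$\min\{\mu(\mathcal S),\mu(\mathcal S^c)\}\le K\sum_{P\in\mathcal P}\mathcal E_P(1_{\mathcal S}) \tag{7}$$

*for all measurable $\mathcal S$, then $\|\mathcal T_tF\|\le(1-pK^{-2}n^{-C})\|F\|$ for all $F$ of mean zero.*

*Proof.* Write $\mathbf x_i=\mathbf x_j+e^y\mathbf u$ with $\|\mathbf u\|=1$, and condition on $\mathbf u$ and the other rows. Then $y$ has density $\varrho(y)\propto\exp(dy-V(\mathbf x_j+e^y\mathbf u))$. For $|y-y'|\le\ln2$, accepted moves have flux

$$2^{-1/2}\min\{e^{(y'-y)/2}\varrho(y),\,e^{(y-y')/2}\varrho(y')\}\ \ge\ \tfrac12\min\{\varrho(y),\varrho(y')\}.$$

The flux is symmetric, so $P_e$ is self-adjoint.

Next let $G(y)=\{y'\in[y,y+\ln2]:\varrho(y')\ge\varrho(y)/2\}$. If $G(y)$ has length below $1/3$, the move from $y$ is rejected with probability at least $1/9$. Otherwise, square the identity

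$$2F(y)=(F(y)+F(y'))+(F(y)+F(y''))-(F(y')+F(y'')),$$

average over $y',y''\in G(y)$, and integrate against $\varrho(y)$. Each of the three pairs has flux at least $\varrho(y)/4$, and the remaining variable ranges over a set of length at most $\ln2$. The two cases together give $\mathbb E(F(X)+F(X'))^2\ge c_0\|F\|^2$ for a stationary step $X\to X'$. Thus the spectrum of $P_e$ is bounded away from $-1$, and

$$\|P_eF\|^2\le\|F\|^2-c_0\mathcal E_{P_e}(F).$$

The exchange operators satisfy the same inequality, because they are orthogonal projections.

Updates with the same sender commute. Hence $\mathcal T_t$ is an average of products of commuting self-adjoint contractions, and each $P\in\mathcal P$ occurs with probability at least $p/(2n^2)$. It follows that

$$\|\mathcal T_tF\|^2\le\|F\|^2-c_0pn^{-2}\max_{P\in\mathcal P}\mathcal E_P(F).$$

By (7), the average of the operators in $\mathcal P$ has conductance at least $1/(2n^2K)$. A reversible chain of conductance $\varphi$ has spectral gap at least $\varphi^2/8$ [21], which finishes the proof. ∎

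We now fix the graph and an indicator $F=1_{\mathcal S}$. Since $V$ attains its minimum, we may assume $\min V=0$. Put

$$f(X)=e^{-\sum_iV(\mathbf x_i)},\qquad Q=\Big(\int f\Big)\sum_{P\in\mathcal P}\mathcal E_P(F),$$

$$\beta_0=\frac1{8n},\qquad\eta=\frac1{8n^2},\qquad\varepsilon=\frac1{64n^3}.$$

Step (2) is left multiplication by $S_{ij}(\beta)=I+\beta e_i(e_j-e_i)^\top$. For a row-stochastic matrix $A$, define its *mass* by $m(A)=\sum_i(1-A_{ii})$. Mass is subadditive under products. If $m(A)\le1/(4n)$, diagonal dominance gives $\det A\ge\prod_i(2A_{ii}-1)\ge1-1/(2n)$. The map $X\mapsto AX$ then has Jacobian $(\det A)^d\ge1/2$.

We use a weight that tolerates small moves:

$$\Psi(v)=\sum_iv_i+\eta\big(\max_iv_i-\min_iv_i\big),\qquad U(X)=\Psi\big(V(\mathbf x_1),\dots,V(\mathbf x_n)\big),\qquad w=e^{-U}.$$

Here $U=\infty$ if some $V(\mathbf x_i)=\infty$. The function $\Psi$ is convex with coordinate slopes in $[1-\eta,1+\eta]$, so $U$ is convex. Convexity of $V$ gives

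$$w(X)\le f(AX)\qquad\text{for stochastic $A$ with }m(A)\le\eta. \tag{8}$$

The next lemma builds a move toward a distant agent out of moves along edges. It is the source of the logarithm in the exponent.

**Lemma 8.** *(a) Let $e$ be an edge, $0\le\beta\le\alpha\le\beta_0$ with $\alpha>0$, and $A$ stochastic with $m(A)\le\eta$. If $0\le\omega(X)\le f(S_e(b)AX)$ for all $b\in[0,2\alpha]$, then*

$$\int|F(AX)-F(S_e(\beta)AX)|\,\omega(X)\,dX\le CQ/\alpha.$$

*(b) Let $B$ be a product of $l$ matrices $S_{ik}(\beta)$, each with $\beta\in[0,\varepsilon]$ and $1\le\operatorname{dist}(i,k)\le2^s$, where $s\ge0$ is an integer and $l+2s+2\le8n$. Then*

$$\int|F(X)-F(BX)|\,w(X)\,dX\lesssim n^{9s}Q.$$

*Proof.* (a) For $0\le b\le2\beta_0$, the factors $(1-b)^{d-1}$ and $g(1-b)$ are bounded below. Therefore

$$\int_0^{2\beta_0}\!\!\int|F(X)-F(S_e(b)X)|\min\{f(X),f(S_e(b)X)\}\,dX\,db\le CQ. \tag{9}$$

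Take $b'$ uniform on $[0,\alpha]$ and $b=\beta+(1-\beta)b'$, so that $S_e(b)=S_e(b')S_e(\beta)$. Both parameters have density at most $2/\alpha$. Compare each of $AX$ and $S_e(\beta)AX$ with $S_e(b)AX$, change variables, and apply (9).

(b) A *chain* is a sequence of stochastic matrices in which, of any two consecutive terms, one is $S_e(b)$ times the other for some edge $e$ and $b\in[0,\varepsilon]$. We claim that $I$ and $S_{ik}(\beta)$ are joined by a chain with at most $(8/\varepsilon)^s$ links and all masses at most $(2s+1)\varepsilon$.

This is clear for $s=0$. Suppose it holds for $s$, and let $2^s<\operatorname{dist}(i,k)\le2^{s+1}$. Choose $j\ne i,k$ with $\operatorname{dist}(i,j),\operatorname{dist}(j,k)\le2^s$. Comparing rows $i$ and $j$ verifies the identity

$$S_{ij}(a)S_{jk}(\varepsilon)=S_{jk}(\varepsilon)S_{ij}(a')S_{ik}(\lambda),\qquad a'=a(1-\varepsilon),\quad\lambda=\frac{a\varepsilon}{1-a'}. \tag{10}$$

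Every $\lambda\in[0,\varepsilon^2]$ arises from some $a\in[0,\varepsilon]$. Consider the sequence

$$I,\quad S_{jk}(\varepsilon),\quad S_{ij}(a)S_{jk}(\varepsilon),\quad S_{ij}(a')S_{ik}(\lambda),\quad S_{ik}(\lambda).$$

By (10), each consecutive pair is joined by a chain of level $s$, multiplied on the right by a matrix of mass at most $\varepsilon$. Next, $S_{ik}(\beta)=S_{ik}(\lambda)^{2/\varepsilon}$ for some $\lambda\le\varepsilon^2$. Concatenating $2/\varepsilon$ copies adds at most another $\varepsilon$ to the masses, which proves the claim.

Concatenating the chains of the $l$ factors gives masses at most $(l+2s)\varepsilon\le\eta-2\varepsilon$. By (8), part (a) applies to every link with $\omega=w$ and $\alpha=\varepsilon$. Finally, $8/\varepsilon\le n^9$. ∎

One downhill move converts the weight $f$ into $w$. For $f(X)>0$, let $e(X)=(i,j)$ be an edge maximizing $V(\mathbf x_i)-V(\mathbf x_j)$, with ties broken in a fixed order.

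**Lemma 9.** *If $A$ is doubly stochastic and $m(A)\le\eta$, then $w(S_{e(X)}(\beta_0)AX)\ge f(X)$ and*

$$\int|F(AX)-F(S_{e(X)}(\beta_0)AX)|\,f(X)\,dX\lesssim Q.$$

*Proof.* Let $v_k=V(\mathbf x_k)$, $\Delta=\max v-\min v$, and $e=e(X)=(i,j)$. Strong connectivity gives $v_i-v_j\ge\Delta/(n-1)$. Hence $(Av)_i-(Av)_j\ge\Delta/(n-1)-\eta\Delta\ge\Delta/n$.

For $b\in[0,1]$, the vector $S_e(b)Av$ dominates the potentials of the rows of $S_e(b)AX$. Its sum is at most $\sum_kv_k-b\Delta/n$, and its range is at most $\Delta$. Taking $b=\beta_0=n\eta$ gives the first assertion. We also get $f(S_e(b)AX)\ge f(X)$. The second assertion follows from Lemma 8(a) with $\alpha=\beta_0$ and $\omega=f1_{\{e(X)=e\}}$, summed over edges. ∎

For each $i$, choose $N_i\subset\mathcal N_i(r)\setminus\{i\}$ of size $d+1$. Let $D_i(X)$ be the $(d+1)\times d$ matrix with rows $(\mathbf x_j-\mathbf x_i)^\top$, $j\in N_i$. Put

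$$\sigma(X)=\min_i\sigma_{\min}(D_i(X)),\qquad s=\lceil\log_2r\rceil,\qquad\delta=\varepsilon/(20n).$$

The function $\sigma$ is $n$-Lipschitz and positive almost everywhere.

**Lemma 10.** *There is a set $\Gamma$ with $\int_\Gamma w\lesssim n^{9s}Q$ that has the following property in every affine coordinate system of $\mathbb R^d$. If $X,X'\notin\Gamma$ differ in only one row and $\|X-X'\|\le\delta\sigma(X)$, then $F(X)=F(X')$.*

*Proof.* Let $u$ be uniform in the cube $[0,\varepsilon/2]^{N_i}$. Let $B_i(u)$ replace $\mathbf x_i$ by $\mathbf x_i+\sum_ju_j(\mathbf x_j-\mathbf x_i)$. This matrix is a product of $d+1$ moves with parameters $u_j/(1-\sum_{k>j}u_k)\le\varepsilon$. Define

$$\Gamma=\{X:\ \mathbb P_u(F(B_i(u)X)\ne F(X))\ge1/4\text{ for some }i\}.$$

The definition does not depend on coordinates. Lemma 8(b) and Markov's inequality bound $\int_\Gamma w$.

Suppose that $X$ and $X'$ differ in row $i$. Then $\mathbf x_i'-\mathbf x_i=D_i(X)^\top a$ for some $a$ with $\|a\|_1\le n\delta=\varepsilon/20$, and

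$$B_i(u)X'=B_i(u')X,\qquad u'=u+\Big(1-\sum_ju_j\Big)a.$$

The point $u'$ leaves the cube with probability at most $1/10$, and $u\mapsto u'$ has Jacobian at least $9/10$. Since $\frac14+\frac1{10}+\frac{10}9\cdot\frac14<1$, some $u$ satisfies $F(X')=F(B_i(u)X')=F(B_i(u')X)=F(X)$. ∎

To use Lemma 10, we need paths that leave the degenerate set $\{\sigma=0\}$ at a linear rate.

**Lemma 11.** *Let $Y$ be uniform in $[-1,1]^{n\times d}$ and let $\kappa=1/(512n^8)$. For every $X$, with probability at least $7/8$,*

$$\sigma((1-t)X+tY)\ge\kappa t\qquad\text{for all }t\in[0,1]. \tag{11}$$

*Proof.* Fix $i$, and put $M=D_i(X)$ and $G=D_i(Y)$, so that $\|G\|\le2n-2$. We must bound $\sigma_{\min}(zM+G)$ for all $z\ge0$.

First fix $z$ and condition on $\mathbf y_i$. The entries of $G$ are then independent and uniform on intervals of length $2$. If $\sigma_{\min}(zM+G)\le\theta$, some column lies within $\sqrt d\,\theta$ of the span of the others. That span is orthogonal to a plane. By the Cauchy–Binet formula, an orthonormal basis of the plane has a $2\times2$ minor of modulus at least $1/n$. Hence the projection of the column onto the plane has conditional density at most $n/4$. This gives

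$$\mathbb P(\sigma_{\min}(zM+G)\le\theta)\le n^3\theta^2. \tag{12}$$

Set $\theta=1/(128n^7)$ and $\zeta=\theta/(8n^2)$. The $d$ angles $\arctan(z\sigma_k(M))$ are monotone in $z$. So there is a net of at most $2n/\zeta$ values of $z$ that approximates all of them simultaneously within $\zeta$. By (12), outside an event of probability $n(2n/\zeta)n^3\theta^2=1/8$, we have $\sigma_{\min}(zM+G)>\theta$ at every net point for every $i$.

Let $\Lambda(z)=(zM+G)(I+z^2M^\top M)^{-1/2}$. Then

$$\sigma_{\min}(\Lambda(z))=\min_{\mathbf v\ne0}\frac{\|(zM+G)\mathbf v\|}{(\|\mathbf v\|^2+\|zM\mathbf v\|^2)^{1/2}}\le\sigma_{\min}(zM+G).$$

At a net point, $\|\mathbf v\|+\|zM\mathbf v\|\le(2n/\theta)\|(zM+G)\mathbf v\|$, so $\sigma_{\min}(\Lambda)\ge\theta/(2n)$. In singular bases of $M$, the two summands of $\Lambda$ involve only the sines and the cosines of the angles. Thus any $\Lambda(z)$ is within $(1+\|G\|)\zeta\le\theta/(4n)$, in operator norm, of its value at a net point. Therefore $\sigma_{\min}(zM+G)\ge\theta/(4n)=\kappa$ for all $z$. ∎

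**Lemma 12.** *For every $H>0$, the convex body $\Omega=\{U\le H\}$ satisfies*

$$\min\{\operatorname{vol}(\Omega\cap\mathcal S),\operatorname{vol}(\Omega\setminus\mathcal S)\}\lesssim\operatorname{vol}(\Omega\cap\Gamma).$$

*Proof.* By John's theorem, we can choose affine coordinates in which $\{V\le H/(4n^2)\}$ contains $[-1,1]^d$ and lies in the ball of radius $d^{3/2}$. The set $\{V\le H\}$ lies in a homothetic copy of it with ratio $4n^2$. Hence $\Omega$ contains $[-1,1]^{n\times d}$ and has diameter at most $R=8n^4$.

Let $X\in\Omega$ and $Y\in[-1,1]^{n\times d}$, and let $i_*$ maximize $V(\mathbf x_i)$. Suppose that $W$ has rows $(1-t_k)\mathbf x_k+t_k\mathbf y_k$ with $0\le t_k\le t_{i_*}\le1$. The slope bounds on $\Psi$, together with $U(X)\le(n+\eta)V(\mathbf x_{i_*})$, give

$$U(W)\le U(X)-(1-\eta)t_{i_*}V(\mathbf x_{i_*})+\frac{(1+\eta)t_{i_*}H}{4n}\le U(X)+\frac{t_{i_*}}{2n}\big(H-U(X)\big)\le H. \tag{13}$$

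Write $X_t=(1-t)X+tY$ and $\tau=1/(2n^2)$. Let $\mathcal B$ consist of those $X\in\Omega$ for which either $\sigma(X)=0$ or

$$\mathbb P_Y\big(\text{(11) holds and }F(X_\tau)\ne F(X)\big)\ge1/8.$$

We first show that $\operatorname{vol}(\mathcal B)\lesssim\operatorname{vol}(\Omega\cap\Gamma)$. Fix $Y$. Consider $X\in\Omega$ with $\sigma(X)>0$ for which (11) holds and $F(X_\tau)\ne F(X)$. Bisect $[0,\tau]$, always keeping a half with different endpoint values of $F(X_t)$. Stop at the first interval $[t,t+\ell]$ with $\ell R\le\delta\sigma(X_t)/2$. The procedure terminates because $\sigma(X_t)$ is continuous and positive on $[0,\tau]$.

Pass from $X_t$ to $X_{t+\ell}$ one row at a time, in cyclic order starting from $i_*$. By (13), all $n+1$ configurations $W$ so obtained lie in $\Omega$. They satisfy

$$\sigma(W)\ge\sigma(X_t)-n\ell R\ge\ell R/\delta.$$

Lemma 10 forces one of them into $\Gamma$. If $\ell<\tau$, the parent interval failed the stopping test, so all of them also satisfy

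$$\sigma(W)\le4\ell R/\delta+2n\ell R\le5\ell R/\delta.$$

With (11), this shows that the integer $t/\ell$ is at most $5R/(\delta\kappa)$. The same bound is trivial when $\ell=\tau$.

For each $\ell$, therefore, $W$ is the image of $X$ under one of at most $n^2(1+5R/(\delta\kappa))$ affine maps. These are indexed by $t/\ell$ and the cyclic interval of changed rows, and each has Jacobian at least $(1-\tau)^{nd}\ge1/2$. The two bounds on $\sigma(W)$ show that a given $W$ occurs for at most four values of $\ell$. So these $X$ occupy volume $\lesssim\operatorname{vol}(\Omega\cap\Gamma)$. Averaging over $Y$ gives the bound on $\mathcal B$.

Now let $X,X'\in\Omega\setminus\mathcal B$ with $\|X-X'\|\le\tau/n$. By Lemma 11, $F(X_\tau)=F(X)$ with probability greater than $3/4$, and likewise for $X'$. The laws of $X_\tau$ and $X'_\tau$ are uniform on cubes of side $2\tau$, at total variation distance at most $n\|X-X'\|/(2\tau)\le1/2$. Hence $F(X)=F(X')$.

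Finally, if two measurable subsets of a convex body of diameter $R$ are at distance at least $a$, the rest of the body has volume at least $a/R$ times that of the smaller subset [22]. Apply this with $a=\tau/n$ to the two parts into which $\mathcal S$ divides $\Omega\setminus\mathcal B$. ∎

We combine the levels by the contraction argument for slice sampling from [23].

**Lemma 13.** *One has $\min\{\int_{\mathcal S}w,\int_{\mathcal S^c}w\}\lesssim\int_\Gamma w$.*

*Proof.* Let $(X,H)$ have density proportional to $e^{-H}1_{\{U(X)\le H\}}$. Then $X$ has density proportional to $w$, and $H-U(X)$ is an independent standard exponential variable. By the Brunn–Minkowski inequality, $a(H)=\operatorname{vol}\{U\le H\}^{1/(nd)}$ is concave and nondecreasing. In particular, $H$ has finite variance. The generalized inverse $\psi(y)=\min\{u\ge0:a(u)\ge y\}$ is convex, and $\psi\circ a$ is $1$-Lipschitz.

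Given $H$, the variable $U(X)$ has the law of $\psi(\zeta a(H))$, where $\zeta^{nd}$ is uniform on $[0,1]$. By convexity of $\psi$, this expression is $\zeta$-Lipschitz in $H$. Consider the reversible kernel that resamples $X$ given $H$ and then $H$ given $X$. It multiplies Lipschitz constants by at most $\theta=\mathbb E\zeta=nd/(nd+1)$. Its $k$th power therefore sends a Lipschitz function to one of variance $O(\theta^{2k})$. By the spectral theorem and density, its norm on functions of mean zero is at most $\theta$.

This kernel is the product of a conditional expectation and its adjoint. Thus $\operatorname{Var}\mathbb E[F\mid H]\le\theta\operatorname{Var}F$, and

$$\operatorname{Var}F\le(nd+1)\,\mathbb E\operatorname{Var}(F\mid H).$$

Lemma 12 gives $\operatorname{Var}(F\mid H)\lesssim\mathbb P(X\in\Gamma\mid H)$, and the claim follows. ∎

*Proof of Theorem 3.* (a) By Lemmas 10 and 13, some $b\in\{0,1\}$ satisfies $\int|F-b|w\lesssim n^{9s}Q$. Apply Lemma 9 with $A=I$, and change variables separately on each set $\{e(X)=e\}$. This gives

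$$\int|F-b|f\ \lesssim\ Q+\int|F-b|w\ \lesssim\ n^{9s}Q. \tag{14}$$

So (7) holds with $K=n^{C+9s}$ at every tick. Since $h_t=\mathcal T_th_{t-1}$, Lemma 7 proves (a).

(b), (c) Let $\Pi$ cyclically permute three agents that form a path. It suffices to prove

$$\int|F(X)-F(\Pi X)|f(X)\,dX\lesssim Q. \tag{15}$$

Indeed, any ordered pair $(i,k)$ is carried to an edge $e$ by at most $n$ such permutations: repeatedly rotate the last three vertices of a shortest path. Hence $\mathcal E_{P_{ik}}(F)=\mathcal E_{P_e}(F')$, where $F'$ is $F$ composed with a product of these permutations. Moreover,

$$\mathcal E_{P_e}(F')\le\mathcal E_{P_e}(F)+\mu(F'\ne F).$$

By (15) and the symmetry of $\mu$, the quantity $Q$ for broadcast on the complete graph is $\lesssim Q$. Inequality (14) for the complete graph, where $s=0$, then gives (7) with $K=n^C$.

For gossip, (15) is immediate. The permutation $\Pi$ is a product of two exchanges along edges, and the form of an exchange operator is one quarter of the probability that the exchange alters $F$.

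In the Gaussian case we may take $V(\mathbf x)=\|\mathbf x\|^2/2$. Let $A=(1-a)I+a\Pi$ with $0<a\le c_0\varepsilon$. We claim that

$$\int|F(X)-F(AX)|f(X)\,dX\lesssim Q. \tag{16}$$

On $\{e(X)=e\}$, put $Y=S_e(\beta_0)X$ and $M=S_e(\beta_0)AS_e(\beta_0)^{-1}$. Lemma 9 compares $X$ with $Y$ and $AX$ with $MY$, and gives $f(X)\le\min\{w(Y),w(MY)\}$.

The matrix $M$ has unit row sums, satisfies $\|M-I\|=O(a)$, and involves only a connected set of three or four agents. Let $\Theta(b)$ be the product of the $S_{kl}(b_{kl})$ over the ordered pairs in that set, in a fixed order. Its differential at $0$ is an isomorphism onto the matrices on that set with zero row sums. Take $\varepsilon'$ to be a small absolute multiple of $\varepsilon$. If $c_0$ is small enough, the inverse function theorem gives $\Theta(\varepsilon'\mathbf 1)M=\Theta(b)$ with all $b_{kl}\in[0,\varepsilon]$. Lemma 8(b), with $l\le12$ and $s=2$, compares both $Y$ and $MY$ with $\Theta(b)Y$. This proves (16), and the same argument applies to $A^\top$.

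On the plane of vectors supported on the triple with sum zero, $A$ acts as multiplication by the complex number $1-a+ae^{2\pi\mathrm i/3}$. On the orthogonal complement it is the identity. Thus $A=A^\top O$, where $O$ rotates that plane through an angle of order $a$. Choose $a$ so that $O^k=\Pi$ for an integer $k\lesssim1$. The map $X\mapsto OX$ preserves $f(X)\,dX$. Therefore (16) for $A$ and $A^\top$ gives $\int|F(X)-F(OX)|f\lesssim Q$. Summing $k$ such terms proves (15). ∎

## 5. Lower Bounds Analysis

The lower bound rests on two facts that sustain each other. A combination of a few typical non-Gaussian vectors can be typical only if it is nearly trivial. While all combinations are nearly trivial, influence spreads so slowly that each of them involves only a few vectors. We begin with the second fact.

Let $A(t,t-1)$ be matrices whose off-diagonal entries are supported on edges, and let $A(t,s)=A(t,t-1)\cdots A(s+1,s)$. Define

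$$\tau_m(t,s)=\max_i\sum_{j\notin\mathcal N_i(m)}|A_{ij}(t,s)|.$$

**Lemma 14.** *Let $2\le t-s\le T$. Suppose that $\|A(t',s')-I\|_\infty\le\vartheta\le1/3$ on every proper subinterval $[s',t']$ of $[s,t]$. Then, for every integer $l\ge0$,*

$$\tau_{2^l}(t,s)\le(\vartheta\lceil\log_2T\rceil)^l\,(t-s).$$

*Proof.* We use induction on $l$, for $[s,t]$ and all its subintervals together. The case $l=0$ holds because $\tau_1\le2\vartheta+\vartheta^2\le1$.

For $s<u<t$, write $A(t,s)=(I+E_1)(I+E_2)$, where $E_1=A(t,u)-I$ and $E_2=A(u,s)-I$. If $\operatorname{dist}(i,k)>2m$, then every $j$ has $\operatorname{dist}(i,j)>m$ or $\operatorname{dist}(j,k)>m$. Applying this to $E_1E_2$ gives

$$\tau_{2m}(t,s)\le\tau_{2m}(t,u)+\tau_{2m}(u,s)+\vartheta\big(\tau_m(t,u)+\tau_m(u,s)\big).$$

Bisect down to single ticks, where $\tau_{2m}=0$. There are at most $\lceil\log_2T\rceil$ levels. If $\tau_m$ is at most $v$ times the interval length, each level contributes at most $\vartheta v(t-s)$. ∎

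The next lemma shows that a rule which must work on arbitrarily thin sets is in effect confined to line moves.

**Lemma 15.** *Let $d\ge4$. Let $O$ be a Haar orthogonal matrix, let $a$ be independent and uniform on $[-1,1]$, and put $\mathcal K_\lambda=O([-1,1]^{d-1}\times[a-\lambda,a+\lambda])$. Given $\mathcal K_\lambda$, draw $\mathbf x,\mathbf y$ independently and uniformly from it. Let $\mathbf z$ be a fixed measurable function of $\mathbf x$, $\mathbf y$, and independent randomness. Then the probability that $\mathbf z$ lies in $\mathcal K_\lambda$ but off the line through $\mathbf x$ and $\mathbf y$ tends to $0$ as $\lambda\to0$.*

*Proof.* Let $\mathbf u=Oe_d$. The conditional density of $(\mathbf x,\mathbf y)$ is $(2^d\lambda)^{-2}$, and integrating over $a$ contributes a factor of at most $\lambda$. So for $\lambda\le1$ the probability is at most the integral, over $(\mathbf x,\mathbf y)$ in a fixed bounded set and over the extra randomness, of

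$$1_{\{\mathbf z\text{ off the line}\}}\ \lambda^{-1}\,\mathbb P_{\mathbf u}\big(|\langle\mathbf y-\mathbf x,\mathbf u\rangle|\le2\lambda,\ |\langle\mathbf z-\mathbf x,\mathbf u\rangle|\le2\lambda\big).$$

The one- and two-dimensional marginals of $\mathbf u$ have bounded densities. The integrand is therefore bounded by a multiple of $1/\|\mathbf x-\mathbf y\|$, which is integrable, and it is $O(\lambda)$ at almost every point. Dominated convergence applies. ∎

*Proof of Theorem 4.* (a) Constants in this part may depend on the coordinate law. Let $Z_1,\dots,Z_n$ be independent with that law. It has exponential tails, so it is determined by its moments. Since it is not Gaussian, there is a least $k\ge3$ whose cumulant $\kappa_k$ is nonzero. With $g_k$ the $k$th standard Gaussian moment,

$$\mathbb E\Big(\sum_ju_jZ_j\Big)^k=g_k\|u\|^k+\kappa_k\sum_ju_j^k. \tag{17}$$

Put $\xi=d^{-2/5}$, $b=d^{1/(100k)}$, and $\vartheta=d^{-1/11}$. Call $X$ *typical* if all its entries have modulus at most $b$ and

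$$\Big|\frac1d\sum_{a=1}^dX_{j_1a}\cdots X_{j_ma}-\mathbb E[Z_{j_1}\cdots Z_{j_m}]\Big|\le\xi \tag{18}$$

for $m\in\{2,k\}$ and all $j_1,\dots,j_m$, with repetitions allowed.

An entry exceeds $b$ with probability $e^{-\Omega(b)}$, and truncating the entries at $b$ changes the expectations in (18) by $e^{-\Omega(b)}$. For the truncated products, Hoeffding's inequality bounds the probability of a deviation of $\xi/2$ by $2\exp(-d\xi^2/(8b^{2k}))$. Strong connectivity gives $\rho<d$, so $n$ and $T$ are both at most $e^{O(\ln^2d)}$. By a union bound, $X(0),\dots,X(T)$ are all typical with probability at least $1-1/d$. We work on this event.

Line moves give $X(t)=A(t,s)X(s)$, where the matrices have unit row sums. We prove by induction on $t-s$ that

$$\|A(t,s)-I\|_\infty\le\vartheta\qquad(0\le s<t\le T). \tag{19}$$

In a single tick, $\mathbf x_i'=(1-\beta)\mathbf x_i+\beta\mathbf x_j$, while the sender keeps $\mathbf x_j$. Typicality before and after the tick bounds both $|\langle\mathbf x_i,\mathbf x_j\rangle|$ and $|\langle\mathbf x_i',\mathbf x_j\rangle|$ by $\xi d$, and gives $\|\mathbf x_j\|^2\ge(1-\xi)d$. Hence $|\beta|=O(\xi)$, and (19) holds. This is the step that a two-way exchange escapes.

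Now let $t-s\ge2$. The induction hypothesis gives $\|A(t,s)-I\|_\infty\le3\vartheta\le1/2$. For large $d$ we have $\vartheta\lceil\log_2T\rceil\le d^{-1/12}$. Lemma 14 with $l=\lfloor\log_2\rho\rfloor$, together with (4), yields

$$\tau_\rho(t,s)\le Td^{-l/12}\le d^{-1/2}. \tag{20}$$

Fix $i$, and let $u$ be row $i$ of $A(t,s)$ restricted to $\mathcal N_i(\rho)$. Then $\|u\|_1\le2$. By (20), the vector $\sum_ju_j\mathbf x_j(s)$ is within $bd^{-1/2}$ of $\mathbf x_i(t)$ in every coordinate. Their empirical moments of orders $2$ and $k$ thus differ by $O(b^kd^{-1/2})=O(\xi)$. Applying (18) at times $s$ and $t$, and then (17), we get

$$\sum_ju_j^2=1+O(\xi),\qquad\sum_ju_j^k=1+O(\xi).$$

For $j\ne i$ we have $|u_j|\le1/2\le u_i$, so $\sum_ju_j^k\le u_i^{k-2}\sum_ju_j^2$. Therefore $u_i\ge1-O(\xi)$ and $\sum_{j\ne i}u_j^2=O(\xi)$. The Cauchy–Schwarz inequality and (20) now give

$$\sum_{j\ne i}|A_{ij}(t,s)|\le O\big(\sqrt{d^{1/5}\xi}\big)+d^{-1/2}=O(d^{-1/10}).$$

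Since the row sums are $1$, this proves (19) for large $d$. Inequality (5) follows from $\vartheta b\le d^{-1/12}$.

For the relaxation time, obtain $F$ by clipping $X_{11}$ to $[-1,1]$, subtracting the mean, and dividing by $2$. Then $\|F\|$ is a positive constant. By (5), $\mathbb E(F(X(t))-F(X(0)))^2=o(1)$ uniformly for $t\le T$. For the initial density $h_0=1+F$ this gives

$$\langle h_t-1,F\rangle=\mathbb E[F(X(0))F(X(t))]>\tfrac12\|F\|^2,$$

so $t_{\rm rel}>T$.

(b) Start the rule from $\mu$ on $\mathcal K_\lambda$. By exactness, at each time any two agents hold independent uniform points, and every new vector lies in $\mathcal K_\lambda$. Apply Lemma 15 to each tick up to $T$, each edge, and each of the $2^q$ answer strings. This is a finite family of events. So for some $\lambda$, $O$, and $a$, all moves up to time $T$ are line moves with probability at least $1-1/d$.

Map this parallelepiped affinely onto $[-\sqrt3,\sqrt3]^d$. The argument of (a) applies on the event that all moves are line moves. It gives (5) with probability at least $1-2/d$, and hence $t_{\rm rel}>T$. ∎

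## 6. Error Bounds Analysis

*Proof of Theorem 6.* (a) Write $\phi^*=\min_{\mathcal X}\phi$. On $\mathbb B$, regularity and the Lipschitz bound give $\Phi\ge\phi^*+L\operatorname{dist}(\cdot,\mathcal X)$. Hence $\min_{\mathbb B}\Phi=\phi^*$, and it suffices to reach $\Phi\le\phi^*+\varepsilon_0$. We follow the annealing argument of [8].

Let $Z(\theta)=\int_{\mathbb B}e^{-\theta(\Phi-\phi^*)}$. Contracting by one half toward a minimizer shows that $Z(\theta/2)\le2^dZ(\theta)$. If $\mu_k$ is the target in phase $k$, then

$$\Big\|\frac{d\mu_k}{d\mu_{k+1}}\Big\|^2_{L^2(\mu_{k+1})}=\Big(\frac{Z(\theta_k/2)\,Z(3\theta_k/2)}{Z(\theta_k)^2}\Big)^n\le2^{nd}.$$

The function $\theta_0\Phi$ varies by at most $1$ on $\mathbb B$, so the initial density with respect to $\mu_0$ is at most $e^n$. By Theorem 3, each phase adds at most $\delta_0/(2(K+1))$ to the total variation error. Under $\mu_K$, Markov's inequality gives

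$$\mathbb P\big(\Phi(\mathbf x_i)>\phi^*+\varepsilon_0\big)\le e^{-\theta_K\varepsilon_0/2}\,\frac{Z(\theta_K/2)}{Z(\theta_K)}\le\frac{\delta_0}{2n}.$$

A union bound completes (a).

(b) Here the configuration $X(t)$ has rows $\mathbf a_j(t)^\top$. Every combined equation remains valid at $\mathbf x^*$. So the error $\mathbf e_t=\mathbf y_i(t)-\mathbf x^*$ obeys $\mathbf e_t=P(X(t))\mathbf e_{t-1}$, where $P=I-\mathbf a_i\mathbf a_i^\top/\|\mathbf a_i\|^2$. Define the matrix-valued function

$$G_t(X)=h_t(X)\,\mathbb E[\mathbf e_t\mathbf e_t^\top\mid X(t)=X].$$

The Markov property and self-adjointness give $G_t=\mathcal R\mathcal T_tG_{t-1}$. Here $\mathcal RG=PGP$ is an orthogonal projection in matrix-valued $L^2(\mu)$.

For any $G$ with mean $\bar G$, put $a=\|G-\bar G\|$ and $b=\|(I-\mathcal R)\mathcal T_tG\|$. The contraction proved in Section 4, applied to each entry, gives

$$\|\mathcal R\mathcal T_tG\|^2\le\|G\|^2-\gamma a^2-b^2.$$

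Under $\mu$ the direction of $\mathbf a_i$ is uniform, so

$$\|(I-\mathcal R)\bar G\|^2\ge\|\bar G\|^2-\mathbb E\|P\bar G\|^2=\|\bar G\|^2/d.$$

Thus $\|\bar G\|\le\sqrt d\,(a+b)$, and $\|G\|^2\le3d(a^2+b^2)$. It follows that $\|G_t\|^2\le(1-\gamma/(3d))\|G_{t-1}\|^2$. Finally, $\|G_0\|\le\|h_0\|\|\mathbf x^*\|^2$ and $\mathbb E\|\mathbf e_t\|^2=\int\operatorname{tr}G_t\,d\mu\le\sqrt d\,\|G_t\|$. This proves (6). ∎

## 7. Conclusion

With at least $d+2$ agents, randomizing the mixing parameter makes the relaxation time of broadcast independent of the shape of the convex set, on every strongly connected network. For exact samplers with one vector per agent and boundedly many queries, the absence of a reply has a price: $d^{\Theta(\log d)}$ messages on a ring of polynomial size, against polynomially many for gossip.

The absolute constant in the exponent is large and has not been optimized. The lower bound concerns exact samplers, and does not cover all optimization algorithms or agents with enough memory to emulate an exchange. Private data are treated only for linear equations. It remains open whether an equally simple rule removes the dependence on conditioning for private convex costs and constraints.
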